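# Posterior Contraction in Spatial Item Response Theory: A Short Proof Through Short Length Scales

Claude

*Autonomous unpublished manuscript*

## Abstract

Spatial Gaussian Process Item Response Theory (SGP-IRT) treats item difficulties as the values of a random surface. Huang and Ghosh (2025) proved that the posterior recovers these values at the slower of two rates, one set by the smoothness of the surface and one by the number of respondent and item parameters. Their proof combines hypothesis tests with approximation and entropy bounds in reproducing kernel Hilbert spaces. We give a short proof that uses neither. With prior probability at least $e^{-CJ}$, the length scales are so short that the $J$ difficulties are only weakly correlated. Their prior therefore dominates $e^{-CJ}$ times Lebesgue measure near the truth, and a direct estimate of Bayes' formula finishes the argument. Beyond elementary probability and linear algebra, we use only the Khatri–Šidák inequality. The proof gives the original theorem in full, removes the smoothness term from its rate, and covers every true surface within the stated uniform bound.

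**Keywords:** Item response theory · Gaussian processes · posterior contraction · diagonal dominance · Hellinger affinity

## 1 Introduction

Item Response Theory (IRT) explains the answers of $I$ respondents to $J$ items through abilities, discriminations, and difficulties. In SGP-IRT, item $j$ has a location $\mathbf s_j\in[0,1]^D$ and difficulty $f(\mathbf s_j)$, where $f$ carries a Gaussian process (GP) prior. Write $n=IJ$. For a true surface of Hölder smoothness $\nu$, Huang and Ghosh (2025, Theorem 4.1) show that the posterior for the difficulties contracts at the rate

$$
\varepsilon^{\mathrm{item}}_{I,J}=\max\left\{n^{-\nu/(2\nu+D)}(\log n)^{\kappa},\ \rho_{I,J}\right\},
\qquad
\rho_{I,J}=\left\{\frac{(I+J)\log n}{n}\right\}^{1/2},
\tag{1.1}
$$

where $\kappa$ is a sufficiently large constant. Our aim is an elementary proof of this result.

### 1.1 Motivating Examples: Smooth and Rough Surfaces

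Suppose first that $\nu>D/2$. Since $I+J\ge2\sqrt n$, we have $\rho_{I,J}\ge n^{-1/4}$, and the maximum in (1.1) eventually equals $\rho_{I,J}$. The term that requires most of the analysis then has no effect on the conclusion.

Suppose next that $D=2$, $\nu=1/2$, and $I=J$. Up to logarithms, (1.1) is now $n^{-1/6}$. Yet the likelihood involves only $I+2J$ unknown numbers, and that count suggests the faster rate $n^{-1/4}$. Both examples point toward a proof that treats the difficulties as ordinary parameters.

### 1.2 Current Challenges

The obstacle to such a proof is the prior. At fixed length scales, the covariance matrix of the difficulties becomes nearly singular as items accumulate, so their density can be extremely small at the truth. The prior is also conditioned on a bound for $\|f\|_\infty$. A lower bound on prior mass must therefore control the surface between the items as well as at them.

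### 1.3 Our Contributions

First, we handle both obstacles with one finite-dimensional estimate. Proposition 4.2 shows that the conditioned GP gives the difficulties the same kind of density bound that is already assumed for the discriminations.

Second, we deduce contraction by applying Bayes' formula on a fine grid. No tests, sieves, or Kullback–Leibler neighborhoods are needed.

Third, the shorter argument proves more. Theorem 4.1 has the rate $\rho_{I,J}$ alone, assumes no smoothness, and bounds the expected posterior tail by $n^{-(I+J)}$.

Section 2 reviews the model and earlier methods, and Section 3 describes our argument. Section 4 states the results, Section 5 discusses their scope, and Appendix A contains the complete proofs.

## 2 Background

### 2.1 A Brief Review of SGP-IRT

The contraction theorem concerns independent binary responses with

$$
Y_{ij}\sim\operatorname{Bernoulli}\left(\frac{e^{\eta_{ij}}}{1+e^{\eta_{ij}}}\right),
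\qquad
\eta_{ij}=\alpha_j\theta_i-\beta_j,
\qquad
\beta_j=f(\mathbf s_j).
\tag{2.1}
$$

Here $\theta_i$ is an ability and $\alpha_j$ a discrimination. True values carry the index $0$, and $\mathbb E_0$ is expectation under the true law $P_0$. Errors are measured by

$$
\|f-f_0\|_J^2=\frac1J\sum_{j}(\beta_j-\beta_j^0)^2,
\qquad
d_n^2(\boldsymbol\eta,\boldsymbol\eta^0)=\frac1n\sum_{i,j}(\eta_{ij}-\eta^0_{ij})^2 .
$$

For vectors, $\|\cdot\|$ is the Euclidean norm and $|\cdot|_\infty$ the maximum norm. For functions, $\|\cdot\|_\infty$ is the supremum norm on $[0,1]^D$.

### 2.2 Existing Routes to Contraction

The proof of Huang and Ghosh (2025) is the only earlier proof of the theorem that we know. Its fourteen lemmas draw on two bodies of work.

The first handles the likelihood. Following Ghosal and van der Vaart (2007), robust tests are built on Hellinger balls and combined over shells, and the marginal likelihood is bounded through a Kullback–Leibler neighborhood. A known alternative sums square roots over a partition (Walker, 2004; Walker et al., 2007), and Jiang (2014) gives explicit bounds from covers of polynomially small radius. Our Lemma A.1 is an elementary instance of these ideas. All of these methods need a lower bound on prior mass as an input.

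The second supplies that bound for randomly rescaled GPs (van der Vaart & van Zanten, 2009; Bhattacharya et al., 2014). The truth is approximated in the reproducing kernel Hilbert space by Fourier methods. An entropy bound for that space is converted into a small-ball estimate (Kuelbs & Li, 1993), which the Cameron–Martin theorem recenters at the truth. Quoting these results shortens the text but leaves the work inside the citations. Proposition 4.2 replaces this whole step.

## 3 Our Proposed Argument

**Short length scales.** To bound prior mass from below, we may restrict the hyperparameters to any convenient event. We take every length scale to be a small fixed multiple of the item spacing $J^{-1/D}$. This event has probability at least $e^{-CJ}$, which is enough because $n\rho_{I,J}^2\ge J\log n$. On it, the correlation matrix of $\boldsymbol\beta$ is diagonally dominant.

**The surface between items.** We split $f$ into its interpolant at the items and an independent residual. Diagonal dominance keeps the supremum of the interpolant close to $|\boldsymbol\beta|_\infty$. The residual need only stay below a fixed constant, and this costs one more factor $e^{-CJ}$.

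**Relation to existing approaches.** The individual devices are classical. Bounding kernel matrices by counting separated points in shells comes from scattered-data interpolation (e.g., Narcowich et al., 1994). The independent residual is that of ordinary Gaussian conditioning. Lemma A.2 is a simple case of the chaining argument of Talagrand (1993), as presented by Aurzada and Lifshits (2008). From Huang and Ghosh (2025) we keep the volume count for the nuisance priors, the centering identity (A.5), and the observation that a cover need only resolve $\boldsymbol\beta$. Our contribution is to treat the prior mass through $\boldsymbol\beta$ as well, choosing the length scales from the design instead of from the smoothness of $f_0$.

## 4 Theoretical Guarantees

### Assumptions

All constants below are independent of $I$ and $J$.

**(B1)** *Separated items.* For some $c_0>0$, $\|\mathbf s_j-\mathbf s_k\|\ge2c_0J^{-1/D}$ whenever $j\ne k$.

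**(B2)** *Bounded truth.* $\|f_0\|_\infty\le B$.

**(B3)** *Identification.* Candidate and true parameters satisfy $\sum_i\theta_i=0$, $\sum_i\theta_i^2=I$, and $\boldsymbol\alpha\in[\underline a,\overline a]^J$, where $0<\underline a<\overline a<\infty$.

**(B4)** *Bounded true logits.* $\max_{i,j}|\eta^0_{ij}|\le L_0$.

**(B5)** *Priors.* The prior is a product $\Pi=\Pi_\theta\otimes\Pi_\alpha\otimes\Pi_f$ with the following factors.

- (i) $\Pi_f$ is the law of $f(\mathbf s)=\sigma_fW(\mathbf A\mathbf s)$ conditioned on $\|f\|_\infty\le B_f$, where $B_f>B$ and $\mathbf A=\operatorname{diag}(A_1,\dots,A_D)$. Here $W$ is a continuous centered GP with covariance $e^{-\|\mathbf s-\mathbf t\|^2/2}$, each $A_d^D$ is $\operatorname{Gamma}(a_A,b_A)$, and $\sigma_f$ has a fixed, possibly degenerate, law on $(0,\infty)$. These components are independent before conditioning.
- (ii) $\Pi_\theta$ is restricted to $|\boldsymbol\theta|_\infty\le B_\theta$, where $B_\theta>(L_0+B)/\underline a$.
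- (iii) At admissible points within a fixed Euclidean distance of the truth, $\Pi_\theta$ has density at least $e^{-c_\theta I}$ with respect to surface measure, and $\Pi_\alpha$ has Lebesgue density at least $e^{-c_\alpha J}$.

In the model of Huang and Ghosh (2025), each of (B1)–(B5) follows from the assumption with the same number among their (A1)–(A6). We have dropped the fill-distance bound, Hölder smoothness, the sieve condition, and the tail condition on $\sigma_f$. Their (A6), which reads $\min(I,J)/\log n\to\infty$, is needed only to make the rate tend to zero.

Condition (iii) does not depend on conventions. A ball in the maximum or root-mean-square norm contains the Euclidean ball of equal radius. Normalizing surface measure changes only $c_\theta$, because the sphere in (B3) has area $e^{O(I)}$.

### Posterior contraction for binary responses

**Theorem 4.1** (Contraction without smoothness). *Under (B1)–(B5), there are constants $M$ and $n_0$ such that, whenever $I\ge3$, $J\ge2$, and $n\ge n_0$,*

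$$
\mathbb E_0\,\Pi\left(\|f-f_0\|_J>M\rho_{I,J}\mid\mathbf Y\right)\le n^{-(I+J)}.
$$

*In particular, for every $\nu>0$ and every $\kappa$,*

$$
\Pi\left(\|f-f_0\|_J>M\varepsilon^{\mathrm{item}}_{I,J}\mid\mathbf Y\right)\longrightarrow0
$$

*in $P_0$-probability as $I,J\to\infty$.*

The second statement is the conclusion of Huang and Ghosh (2025, Theorem 4.1). The first improves their rate by a power of $n$ when $I\asymp J$ and $\nu<D/2$. The GP enters the proof only through the following bound.

**Proposition 4.2** (Prior mass of the difficulties). *Assume (B1) and (B5)(i), and fix $0<B'<B_f$. There is a constant $C$ such that, for every $J$ and every Borel set $E\subseteq[-B',B']^J$,*

$$
\Pi_f(\boldsymbol\beta\in E)\ge e^{-CJ}\operatorname{vol}(E).
$$

### Polytomous extension

Now let responses lie in $\{0,\dots,G-1\}$, with $G$ fixed. For fixed scores $q_c$, let category $c\ge1$ have log odds $\eta_{ijc}=q_c\alpha_j\theta_i-f_c(\mathbf s_j)$ against category $0$. The same argument recovers Corollary 4.4 of Huang and Ghosh (2025), again with the rate $\rho_{I,J}$.

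**Corollary 4.3** (Several response categories). *Assume (B1)–(B5) for each category, with independent priors on $f_1,\dots,f_{G-1}$. Then Theorem 4.1 holds with $\|f-f_0\|_J$ replaced by $(\sum_c\|f_c-f_{0c}\|_J^2)^{1/2}$.*

## 5 Discussion

### 5.1 Implications for Spatial Measurement

Independent uniform priors on $[-B_f,B_f]$ for the difficulties also satisfy the bound in Proposition 4.2, so they obey the same theorem. The rate (1.1) therefore cannot by itself demonstrate a gain from spatial pooling. Theorem 4.1 does show that the GP prior retains this guarantee when the true difficulties have no spatial pattern.

### 5.2 Limitations and Future Directions

Our proof uses item separation, a hypothesis of the original theorem, in place of smoothness. Huang and Ghosh note in their appendix that their own argument for the empirical norm also works without quasi-uniform locations. Ours does not give that extension to clustered designs.

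Short length scales serve only to bound the marginal likelihood, and we do not claim that the posterior favors them. Recovery between the items still requires regularity of $f_0$. We have not tried to optimize the constants or the logarithm in $\rho_{I,J}$.

## References

Aurzada, F., & Lifshits, M. (2008). Small deviation probability via chaining. *Stochastic Processes and Their Applications, 118*, 2344–2368.

Bhattacharya, A., Pati, D., & Dunson, D. (2014). Anisotropic function estimation using multi-bandwidth Gaussian processes. *Annals of Statistics, 42*, 352–381.

Ghosal, S., & van der Vaart, A. (2007). Convergence rates of posterior distributions for noniid observations. *Annals of Statistics, 35*, 192–223.

Huang, M., & Ghosh, S. (2025). *Spatial dependencies in item response theory: Gaussian process priors for ecological and cognitive measurement*. arXiv:2507.09824.

Jiang, W. (2014). Some simple formulas for posterior convergence rates. *International Scholarly Research Notices, 2014*, 469340.

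Khatri, C. G. (1967). On certain inequalities for normal distributions and their applications to simultaneous confidence bounds. *Annals of Mathematical Statistics, 38*, 1853–1867.

Kuelbs, J., & Li, W. V. (1993). Metric entropy and the small ball problem for Gaussian measures. *Journal of Functional Analysis, 116*, 133–157.

Narcowich, F. J., Sivakumar, N., & Ward, J. D. (1994). On condition numbers associated with radial-function interpolation. *Journal of Mathematical Analysis and Applications, 186*, 457–485.

Šidák, Z. (1967). Rectangular confidence regions for the means of multivariate normal distributions. *Journal of the American Statistical Association, 62*, 626–633.

Talagrand, M. (1993). New Gaussian estimates for enlarged balls. *Geometric and Functional Analysis, 3*, 502–526.

van der Vaart, A. W., & van Zanten, J. H. (2009). Adaptive Bayesian estimation using a Gaussian random field with inverse Gamma bandwidth. *Annals of Statistics, 37*, 2655–2675.

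Walker, S. G. (2004). New approaches to Bayesian consistency. *Annals of Statistics, 32*, 2028–2043.

Walker, S. G., Lijoi, A., & Prünster, I. (2007). On rates of convergence for posterior distributions in infinite-dimensional models. *Annals of Statistics, 35*, 738–746.

## Appendix A: Proofs

### Notation

The letter $C$ denotes constants that do not depend on $I$ or $J$ and may change between lines. Put $\boldsymbol\vartheta=(\boldsymbol\theta,\boldsymbol\alpha,\boldsymbol\beta)$ and $R=\max\{1,\overline a,B_\theta,B_f\}$. By (B2)–(B5),

$$
|\boldsymbol\theta^0|_\infty\le(L_0+B)/\underline a<B_\theta .
$$

Hence the cube $[-R,R]^{I+2J}$ contains the truth and has prior probability one. Let

$$
U=\left\{\boldsymbol\vartheta\in[-R,R]^{I+2J}:|\boldsymbol\vartheta-\boldsymbol\vartheta^0|_\infty\le1/n\right\}.
$$

With $\psi(x)=\log(1+e^x)$, the likelihood is $p_{\boldsymbol\vartheta}=\exp\sum_{i,j}\{Y_{ij}\eta_{ij}-\psi(\eta_{ij})\}$. On the cube all logits lie in $[-2R^2,2R^2]$, where $\psi''\ge\lambda:=\psi''(2R^2)>0$.

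### Bayes' formula on a grid

**Lemma A.1** (Posterior tail). *If $\Pi(U)>0$, then for every $t>0$,*

$$
\mathbb E_0\,\Pi\{d_n(\boldsymbol\eta,\boldsymbol\eta^0)>t\mid\mathbf Y\}
\le e^{3R}\,(3Rn)^{I+2J}\,\Pi(U)^{-1/2}\,e^{-\lambda nt^2/8}.
$$

*Proof.* On the cube, each $\eta_{ij}$ is $3R$-Lipschitz in $|\cdot|_\infty$. Since $|Y_{ij}-\psi'|\le1$ and the log likelihood has $n$ terms,

$$
p_{\boldsymbol\vartheta}\le e^{3R}p_{\boldsymbol\vartheta'}
\quad\text{whenever }|\boldsymbol\vartheta-\boldsymbol\vartheta'|_\infty\le1/n.
\tag{A.1}
$$

Summing over the two values of each response and using $\psi''\ge\lambda$ gives

$$
\mathbb E_0\sqrt{\frac{p_{\boldsymbol\vartheta}}{p_{\boldsymbol\vartheta^0}}}
=\exp\sum_{i,j}\left\{\psi\Bigl(\frac{\eta_{ij}+\eta^0_{ij}}2\Bigr)-\frac{\psi(\eta_{ij})+\psi(\eta_{ij}^0)}2\right\}
\le e^{-\lambda nd_n^2(\boldsymbol\eta,\boldsymbol\eta^0)/8}.
\tag{A.2}
$$

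Partition the cube into at most $(3Rn)^{I+2J}$ cells of side at most $1/n$. In each cell $Q$ that meets $\{d_n>t\}$, fix a point $\boldsymbol\vartheta_Q$ with $d_n>t$. Apply (A.1) on $Q$ and on $U$ to obtain

$$
\Pi(Q\mid\mathbf Y)
\le\frac{\int_Qp_{\boldsymbol\vartheta}\,d\Pi}{\int_Up_{\boldsymbol\vartheta}\,d\Pi}
\le\frac{e^{6R}}{\Pi(U)}\,\frac{p_{\boldsymbol\vartheta_Q}}{p_{\boldsymbol\vartheta^0}}.
$$

A probability is at most its square root, so (A.2) yields $\mathbb E_0\Pi(Q\mid\mathbf Y)\le e^{3R}\Pi(U)^{-1/2}e^{-\lambda nt^2/8}$. Sum over these cells. ∎

### Prior mass of the difficulties

We use the Khatri–Šidák inequality (Khatri, 1967; Šidák, 1967). For a centered Gaussian vector $(X_l)$ with arbitrary covariance and positive numbers $x_l$,

$$
\mathbb P(|X_l|\le x_l\text{ for all }l)\ge\prod_l\mathbb P(|X_l|\le x_l).
$$

Decreasing limits extend it to countable families.

**Lemma A.2** (Staying below a fixed level). *For each $\delta>0$ there is $C_\delta<\infty$ such that, for all integers $m\ge1$,*

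$$
\mathbb P\Bigl(\sup_{[0,m]^D}|W|\le\delta\Bigr)\ge e^{-C_\delta m^D}.
$$

*Proof.* For $\mathbf t\in[0,m)^D$, let $\mathbf t_k=2^{-k}\lfloor2^k\mathbf t\rfloor$, with the floor taken coordinatewise. By continuity,

$$
W(\mathbf t)=W(\mathbf t_0)+\sum_{k\ge1}\{W(\mathbf t_k)-W(\mathbf t_{k-1})\}.
$$

The term of index $k\ge0$ is determined by $\mathbf t_k$, so it ranges over $m^D2^{kD}$ centered Gaussian variables. Each has variance at most $D4^{-k}$, because $W$ has unit variance and $\mathbb E\{W(\mathbf s)-W(\mathbf t)\}^2\le\|\mathbf s-\mathbf t\|^2$.

If, for every $k$, all terms of index $k$ are at most $(\delta/3)(2/3)^k$ in absolute value, then $|W|\le\delta$ on $[0,m]^D$. By the Khatri–Šidák inequality, this has probability at least

$$
\Bigl\{\prod_{k\ge0}(1-u_k)^{2^{kD}}\Bigr\}^{m^D},
\qquad
u_k=\mathbb P\Bigl\{|Z|>\frac{\delta}{3\sqrt D}\Bigl(\frac43\Bigr)^k\Bigr\},
$$

where $Z$ is standard normal. Every $u_k<1$, and $\sum_k2^{kD}u_k<\infty$ by the Gaussian tail bound. The product in braces is therefore a positive constant. ∎

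*Proof of Proposition 4.2.* Let $\mathbb P$ denote the law before conditioning. Since

$$
\Pi_f(\boldsymbol\beta\in E)\ge\mathbb P(\boldsymbol\beta\in E,\ \|f\|_\infty\le B_f),
$$

it suffices to bound the right side. Choose $\tau\in(0,1/2]$ so that $\Lambda=(1+\tau)/(1-\tau)$ satisfies $\Lambda B'<B_f$.

*Step 1: short length scales.* Fix $0<\sigma_-\le\sigma_+<\infty$ with $\mathbb P(\sigma_-\le\sigma_f\le\sigma_+)>0$. For a constant $H\ge1$ to be chosen, let

$$
\mathcal H=\{\sigma_-\le\sigma_f\le\sigma_+,\quad HJ\le A_d^D\le2HJ\text{ for all }d\}.
$$

For $x\ge1$, the Gamma law gives $[x,2x]$ mass at least a constant multiple of $e^{-2b_Ax}$. Thus $\mathbb P(\mathcal H)\ge e^{-CJ}$.

Fix hyperparameters in $\mathcal H$, and put $k_j(\mathbf s)=e^{-\|\mathbf A(\mathbf s-\mathbf s_j)\|^2/2}$ and $r=c_0J^{-1/D}$. By (B1), the open balls of radius $r$ about the items are disjoint. So at most one item lies at distance less than $r$ from a given $\mathbf s$. Comparing volumes, at most $(l+2)^D$ items lie at a distance in $[lr,(l+1)r)$. Consequently,

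$$
\sum_jk_j(\mathbf s)\le1+\sum_{l\ge1}(l+2)^De^{-c_0^2H^{2/D}l^2/2}\le1+\tau
\quad\text{for all }\mathbf s,
\tag{A.3}
$$

once $H$ is large enough in terms of $c_0$, $D$, and $\tau$.

*Step 2: the values at the items.* Given the hyperparameters, $\boldsymbol\beta\sim\mathcal N(\mathbf0,\sigma_f^2\mathbf K)$ with $K_{jl}=k_l(\mathbf s_j)$. The symmetric matrix $\mathbf K$ has unit diagonal. By (A.3), its nonnegative off-diagonal entries sum to at most $\tau$ in each row. Its eigenvalues therefore lie in $[1/2,3/2]$, and on $[-B',B']^J$ the density of $\boldsymbol\beta$ is at least

$$
(3\pi\sigma_+^2)^{-J/2}\exp(-JB'^2/\sigma_-^2)\ge e^{-CJ}.
$$

*Step 3: the surface between items.* Keep the hyperparameters fixed, write $\mathbf k=(k_1,\dots,k_J)^\top$, and set

$$
h(\mathbf s)=\mathbf k(\mathbf s)^\top\mathbf K^{-1}\boldsymbol\beta,
\qquad g=f-h.
$$

The pair $(g,\boldsymbol\beta)$ is jointly Gaussian, and $\operatorname{cov}\{\boldsymbol\beta,g(\mathbf s)\}=\sigma_f^2\{\mathbf k(\mathbf s)-\mathbf K\mathbf K^{-1}\mathbf k(\mathbf s)\}=\mathbf0$. Hence $g$ is independent of $\boldsymbol\beta$.

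The row sums in Step 2 give $|\mathbf K\mathbf v|_\infty\ge(1-\tau)|\mathbf v|_\infty$ for every $\mathbf v$. Together with (A.3), this yields $\|h\|_\infty\le\Lambda|\boldsymbol\beta|_\infty\le\Lambda\|f\|_\infty$. Therefore

$$
\|g\|_\infty\le(1+\Lambda)\|f\|_\infty,
\qquad
\|f\|_\infty\le\Lambda|\boldsymbol\beta|_\infty+\|g\|_\infty.
\tag{A.4}
$$

Let $m=\lceil(2HJ)^{1/D}\rceil$, so that $m^D\le CJ$ and $\|f\|_\infty\le\sigma_+\sup_{[0,m]^D}|W|$. Apply Lemma A.2 with $\delta=(B_f-\Lambda B')/\{(1+\Lambda)\sigma_+\}$. By the first inequality in (A.4), the event $\{\|g\|_\infty\le B_f-\Lambda B'\}$ has conditional probability at least $e^{-CJ}$. By the second, this event and $\{\boldsymbol\beta\in E\}$ together imply $\|f\|_\infty\le B_f$. Independence and Step 2 now give

$$
\mathbb P(\boldsymbol\beta\in E,\ \|f\|_\infty\le B_f\mid\mathbf A,\sigma_f)\ge e^{-CJ}\operatorname{vol}(E),
$$

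uniformly on $\mathcal H$. Integrating over $\mathcal H$ completes the proof. ∎

### Posterior contraction

*Proof of Theorem 4.1.* We bound the three factors of $\Pi(U)$ for sufficiently large $n$.

*Difficulties.* Take $B'=(B+B_f)/2$. The set $\{|\boldsymbol\beta-\boldsymbol\beta^0|_\infty\le1/n\}$ lies in $[-B',B']^J$. By Proposition 4.2, its prior mass is at least $e^{-CJ}n^{-J}$.

*Discriminations.* The box $[\underline a,\overline a]^J$ contains a cube of side $n^{-2}$ with a vertex at $\boldsymbol\alpha^0$. This cube lies within Euclidean distance $1/n$ of $\boldsymbol\alpha^0$, and its prior mass is at least $e^{-c_\alpha J}n^{-2J}$.

*Abilities.* Let $\mathbf v$ range over a centered cube of side $n^{-2}$ in the $(I-2)$-dimensional space $V=\{\mathbf1,\boldsymbol\theta^0\}^\perp$, so that $\|\mathbf v\|\le1/(2n)$. The points

$$
\boldsymbol\theta(\mathbf v)=\mathbf v+(1-\|\mathbf v\|^2/I)^{1/2}\,\boldsymbol\theta^0
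$$

satisfy (B3) and $\|\boldsymbol\theta(\mathbf v)-\boldsymbol\theta^0\|\le\|\mathbf v\|+\|\mathbf v\|^2\le1/n$. For large $n$ they therefore satisfy the restriction in (B5)(ii). Orthogonal projection onto $V$ maps them onto the cube and does not increase area. Their prior mass is thus at least $e^{-c_\theta I}n^{-2I}$.

Multiplying the three bounds gives $\Pi(U)\ge n^{-C(I+J)}$. Lemma A.1 with $t=M\rho_{I,J}$ now yields

$$
\mathbb E_0\,\Pi\{d_n(\boldsymbol\eta,\boldsymbol\eta^0)>M\rho_{I,J}\mid\mathbf Y\}
\le n^{(C-\lambda M^2/8)(I+J)}\le n^{-(I+J)}
$$

when $M^2\ge8(C+1)/\lambda$. Finally, both ability vectors sum to zero, so the cross term vanishes when $d_n^2$ is expanded:

$$
d_n^2(\boldsymbol\eta,\boldsymbol\eta^0)
=\frac1n\sum_{i,j}(\alpha_j\theta_i-\alpha_j^0\theta_i^0)^2+\|f-f_0\|_J^2
\ \ge\ \|f-f_0\|_J^2.
\tag{A.5}
$$

This proves the first statement. The second follows from $\varepsilon^{\mathrm{item}}_{I,J}\ge\rho_{I,J}$ and Markov's inequality. ∎

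### Proof of the polytomous extension

*Proof of Corollary 4.3.* Encode a response as $\mathbf y\in\{\mathbf0,\mathbf e_1,\dots,\mathbf e_{G-1}\}$. At logit vector $\mathbf x$, its log probability is $\mathbf y^\top\mathbf x-\psi(\mathbf x)$, where $\psi(\mathbf x)=\log(1+\sum_ce^{x_c})$. The partial derivatives of this log probability lie in $[-1,1]$, so (A.1) holds with another constant.

For $\mathbf v\ne\mathbf0$ we have $\mathbf v^\top\nabla^2\psi(\mathbf x)\mathbf v=\operatorname{var}_{\mathbf x}(\mathbf v^\top\mathbf y)>0$. By compactness, the eigenvalues of $\nabla^2\psi$ are at least some $\lambda>0$ on a fixed cube containing all admissible logit vectors. Thus (A.2) holds with $d_n^2=n^{-1}\sum_{i,j,c}(\eta_{ijc}-\eta_{ijc}^0)^2$, and Lemma A.1 follows in dimension $I+GJ$.

Applying Proposition 4.2 to each surface again gives $\Pi(U)\ge n^{-C(I+J)}$. Expanding as in (A.5) for each category gives $d_n^2\ge\sum_c\|f_c-f_{0c}\|_J^2$, and the conclusion follows as before. ∎
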